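# Estimation of Skill Scores: Minimax Rates for Entropy and Mean Skill from Tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jadbabaie, Makur, and Shah score a tournament by the negative entropy of its skill density, and they ask for minimax optimal estimators of such scores from wins and losses. We answer this question in their Bradley-Terry-Luce model, where $n$ players with an $\eta$-Hölder skill density play about $d\ge\log n$ games each. For a fixed number of games per observed pair, the minimax error of the entropy score is of order $n^{-1/2}+(d\log n)^{-\eta/2}$. For densities bounded away from zero, it is of order $n^{-1/2}+(d\log n)^{-\eta}+(d\log^3n)^{-(\eta+1)/2}$. The last term is the cost of learning the unit in which skills are measured, and it also governs estimation of the mean skill. We derive it from two densities on the same interval whose tournaments are indistinguishable, because one imitates a dilation of the other. The bounds match up to constants, except at one smoothness value per class, where a factor of at most $\sqrt{\log n}$ remains for nearly complete schedules.

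## 1 Introduction

Is one league more evenly matched than another, and how long must a season be before the results can tell us? Jadbabaie, Makur, and Shah [1] compare cricket world cups, soccer leagues, and mutual funds by learning a density of skills and reporting its negative entropy. Their guarantees do not cover this score, and they leave its optimal estimation as an open problem. We determine how accurately any method can estimate it.

The model is that of [1]. Players $1,\dots,n$ have independent skills $\alpha_i$ with an unknown density $f$ on $[\delta,1]$. Each pair meets independently with probability $p$ and then plays $k$ games. Given the skills, the games are independent and follow the *Bradley-Terry-Luce (BTL)* rule: $i$ beats $j$ with probability $\alpha_i/(\alpha_i+\alpha_j)$. Our targets are the *skill score* and the *mean skill*,
$$S(f)=\int f\log f,\qquad \mu(f)=\int xf(x)\,dx .$$
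We write $d=npk$ and assume throughout that $np\ge\log n$.

**Table 1.** Minimax errors for fixed $k$. The lower bounds are Theorem 1 and the upper bounds are Theorem 2. The second row at $\eta=1$ and the third at $\eta=1/2$ are matched when $p$ is constant or polynomially small.

| Target | $\eta$-Hölder class | Minimax error |
|---|---|---|
| Mean skill | either class below | $n^{-1/2}+(d\log^3n)^{-(\eta+1)/2}$ |
| Skill score | bounded below near $1$ | $n^{-1/2}+(d\log n)^{-\eta/2}$ |
| Skill score | bounded below on $[\delta,1]$ | $n^{-1/2}+(d\log n)^{-\eta}+(d\log^3n)^{-(\eta+1)/2}$ |

**Contributions.** We identify two obstructions. First, a tournament cannot see oscillations of $f$ at scale $(d\log n)^{-1/2}$, although they change the entropy. Second, games depend only on ratios of skills, so the unit of skill must be inferred from where the support ends. We show that a dilation by $1+c(d\log^3n)^{-(\eta+1)/2}$ can be hidden by reshaping the density near its endpoints. Both constructions also apply to adaptive schedules. We then give an estimator, based on win counts, which shows that sampling error is the only other obstruction.

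**Related work.** The closest work is [1], which studies estimation of $f$ in squared error and of the individual skills. Likelihood and Bayesian methods for the latent distribution in paired comparisons are analyzed in [2, 3]. We know of no earlier minimax rate for $S$ or $\mu$ from tournament data.

With directly observed samples, the entropy of a density bounded away from zero can be estimated at rate $n^{-1/2}$ once $\eta>1/4$ [4, 5]. Without a lower bound on the density, the rate over Lipschitz balls with $\eta\le2$ is $(n\log n)^{-\eta/(\eta+1)}+n^{-1/2}$ [6]. The resolution $(d\log n)^{-1/2}$ is known for binomial mixtures, both in Wasserstein distance [7] and for the density at an interior point [8]. There the units are independent and the latent scale is known. Endpoint estimation under additive noise is studied in [9, 10].

Several of our tools are borrowed. The representation of BTL games by exponential clocks is classical (see [11]), as is moment matching for functionals [12]. Our recovery of skills from win rates resembles the analysis of degree sequences in [13]. We also use the fact that the logarithm of a polynomial has bounded mean oscillation (see [14]), and we prove the version that we need.

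**Notation.** Constants $c,C$, and those implied by $\lesssim$, $\asymp$, and $O(\cdot)$, depend only on the class parameters and, in upper bounds, on $k$. The notation $O_P$ is uniform in $f$ and $p$, and $n$ is always sufficiently large. We set $\langle t\rangle=1+|t|$, $s=\lceil\eta\rceil-1$, $\eta'=\min\{\eta,1\}$, and
$$r_1=(d\log n)^{-1/2},\qquad r_3=(d\log^3n)^{-1/2},\qquad \Delta_n=n^{-1/2}+r_3^{\eta+1}.$$
The dilation of $f$ is $f^\lambda(x)=f(x/\lambda)/\lambda$, and $\mathbf i=\sqrt{-1}$.

## 2 Estimation algorithm

**Overview.** We measure players by their win rates against a common panel. We first find the win rate that corresponds to skill $1$, then recover the map from skills to win rates, and finally estimate the entropy of the win rates.

**Setup.** Fix $\delta,b\in(0,1)$, $\epsilon\in(0,1-\delta)$, and $\eta>0$. As in [1], let $\mathcal P$ be the set of densities on $[\delta,1]$ such that $f\le B$, $f\ge b$ on $[1-\epsilon,1]$, and
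$$|f^{(s)}(x)-f^{(s)}(y)|\le L_1|x-y|^{\eta-s}\qquad(x,y\in[\delta,1]).$$
Let $\mathcal P_+\subset\mathcal P$ be the class obtained with $\epsilon=1-\delta$. We take the constants $L_1,B$ large enough in terms of $\delta,\epsilon,\eta$, so that members of $\mathcal P$ can vanish on an interval. Put $\kappa=\eta$ for $\mathcal P$ and $\kappa=2\eta$ for $\mathcal P_+$.

**Estimation error.** For a functional $F$ and a class $\mathcal Q$, define
$$R_n(F,\mathcal Q)=\inf\Big\{r:\ \text{some estimator }\hat F\text{ has }\sup_{f\in\mathcal Q}\mathbb P_f\big(|\hat F-F(f)|>r\big)\le\tfrac14\Big\}.$$
Here $\mathbb P_f$ is the law of the schedule and all outcomes. The minimax mean squared error is at least $R_n^2/4$.

**Win counts.** Keep one game per observed pair. Form three disjoint sets of $m=\lfloor n/3\rfloor$ players, called the panel, group 1, and group 2, and put $D=mp$. For a probability measure $\nu$ on $[\delta,1]$, define $w_\nu:(0,\infty)\to(0,1)$ and $v_\nu:(0,1)\to(0,1)$ by
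$$w_\nu(\alpha)=\int\frac{\alpha}{\alpha+y}\,\nu(dy),\qquad v_\nu(w_\nu(\alpha))=\int\Big(\frac{\alpha}{\alpha+y}\Big)^2\nu(dy).$$
The map $w_\nu$ is an increasing bijection. On compact sets, every derivative of $w_\nu$, $w_\nu^{-1}$, and $v_\nu$ is bounded uniformly in $\nu$.

From now on, $\nu$ is the empirical measure of the panel's skills, $w=w_\nu$, and $v=v_\nu$. For $i$ outside the panel, let $U_i=w(\alpha_i)$, and let $W_i$ count the wins of $i$ against the panel. Given the panel's skills, the pairs $(U_i,W_i)$ are i.i.d.

The density $g$ of $U_i$ is supported on $I=[w(\delta),a]$, where $a=w(1)$, and
$$I\subset\Big[\tfrac{\delta}{1+\delta},\tfrac1{1+\delta}\Big]\subset I_0:=\Big[\tfrac\delta2,1-\tfrac\delta2\Big].$$
It has bounded $\eta$-Hölder norm on $I$, and $g\ge c$ on $[a-c,a]$. A change of variables gives
$$S(f)=S(g)+\int f\log w'. \tag{1}$$
We estimate $\mathcal L(z)=\int e^{zu}g(u)\,du$ by
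$$\hat{\mathcal L}(z)=\frac1m\sum_{i\in\text{group 1}}(1+z/D)^{W_i}.$$
The constants $c_1,\dots,c_5$ and the integer $N$ below are fixed in the proofs.

**Step 1: Estimate $a$.** Let
$$\ell_0=\lceil c_1\log n\rceil,\qquad \xi=\max\{(D\ell_0^3)^{-1/2},\,n^{-1/(2\eta+2)}\},$$
so that $\xi^{\eta+1}\asymp\Delta_n$. With $T_{\ell_0}$ the Chebyshev polynomial, define
$$\Phi(x)=x\Big(\frac{1-T_{\ell_0}(x)}{\ell_0^2(1-x)}\Big)^{s+3},\qquad Q(t)=\Phi(e^{-t/\ell_0^2}),$$
$$Q_0(t)=Q(Nt),\qquad Q_1(t)=\sum_{i=0}^{s+1}\beta_iQ(2^it).$$
The $\beta_i$ solve the Vandermonde system $\sum_i\beta_i2^{-ij}=\mathbf 1\{j=0\}$, $0\le j\le s+1$.

For $i=0,1$, the function $A_i(x)=\int Q_i((x-u)/\xi)g(u)\,du$ is a known linear combination of the functions $e^{-z_jx}\mathcal L(z_j)$, where $z_j=j/(\xi\ell_0^2)$ and $1\le j\le C\ell_0$. Replacing $\mathcal L$ by $\hat{\mathcal L}$ gives $\hat A_i$. Let $\hat a$ be the largest $x\in[0,1]$ such that
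$$\hat A_0(x)\ge c_2\xi/N\quad\text{and}\quad|\hat A_1(x)|\le c_3\xi^{\eta+1}, \tag{2}$$
and let $\hat a=1$ if there is none.

**Step 2: Estimate $w$.** Let $\hat\nu$ minimize, over probability measures $\nu'$ on $[\delta,1]$,
$$\Psi(\nu')=|w_{\nu'}(1)-\hat a|+\sum_{1\le j\le\sqrt D/(2\pi)}j^{-4}\Big|\int e^{2\pi\mathbf ijw_{\nu'}}\,d\nu'-\hat{\mathcal L}(2\pi\mathbf ij)\Big|.$$
A minimizer exists by weak compactness. Put $\hat w=w_{\hat\nu}$ and $\hat v=v_{\hat\nu}$.

**Step 3: Estimate $S(g)$.** Let $\Delta=c_4\Delta_n$ and $J=[\hat w(\delta)-\Delta,\hat w(1)+\Delta]$. With $c_5\le1$, set
$$\ell=\begin{cases}\max\{1,c_5\log n\},&\kappa\ne1,\\ \max\{1,c_5\log(1/p)\},&\kappa=1,\end{cases}\qquad h_0=\max\{(D\ell)^{-1/2},n^{-1/(2\kappa)}\}.$$
Cut $J$ into cells of a common length $h\in[h_0,2h_0]$, with centers $x_j$. Extend the two outer cells to half-lines.

Fix a Schwartz probability density $\Omega$ that is positive on $[-1,1]$ and has Fourier transform supported in $[-1,1]$. Let $\omega_j$ be the convolution of the indicator of cell $j$ with $h^{-1}\Omega(\cdot/h)$. These are entire functions of exponential type, and $\sum_j\omega_j\equiv1$. Let $P_{j0},\dots,P_{js}$ be an orthonormal basis of the polynomials of degree at most $s$ in $L^2(J,\omega_j\,dx)$. Define
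$$K_j(x,u)=\omega_j(x)\omega_j(u)\sum_{r=0}^sP_{jr}(x)P_{jr}(u),\qquad K=\sum_jK_j.$$

For an entire $F(z)=\sum F_rz^r$ and an entire $q$ of exponential type, write $F(\partial)q=\sum F_rq^{(r)}$. For $x\in J$, let
$$\hat g(x)=\frac1m\sum_{i\in\text{group 2}}X_i(x),\qquad X_i(x)=\sum_j\Big[(1+\partial/D)^{W_i}\,e^{\hat v(x_j)\partial^2/(2m)}K_j(x,\cdot)\Big](0).$$
The first operator would remove the noise exactly if $W_i$ were Poisson. The second corrects for the departure from the Poisson law.

**Algorithm, in summary.** Compute $\hat a$, $\hat\nu$, and $\hat g$ in turn, and return
$$\hat\mu=\int\alpha\,\hat\nu(d\alpha),\qquad \hat S=\int_J\hat g\log|\hat g|+\int\log\hat w'\,d\hat\nu .$$

## 3 Main results

**Minimax lower bounds on score estimation.** Our first theorem allows $k$ to depend on $n$ in any way.

**Theorem 1 (Minimax Lower Bounds).** *For all sufficiently large $n$, all $p\ge\log(n)/n$, and all $k\ge1$,*
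$$R_n(\mu,\mathcal P_+)\gtrsim n^{-1/2}+r_3^{\eta+1},$$
$$R_n(S,\mathcal P)\gtrsim n^{-1/2}+r_1^{\eta},$$
$$R_n(S,\mathcal P_+)\gtrsim n^{-1/2}+r_1^{2\eta}+r_3^{\eta+1}.$$

The proof is in Appendix C. It uses the schedule only through a bound on the number of games per player. Hence the same bounds hold for every adaptive schedule in which nobody plays more than $d$ games, where $d\ge\log n$.

The argument rests on the fact that a tournament sees only local moments of low order, and only up to dilation. For a small constant $c_0>0$, put
$$L=\lceil3\log n\rceil,\qquad M=k\lceil6np\rceil,\qquad\rho=c_0\sqrt{L/M}\le c_0 .$$

**Proposition 1 (Local Moment Matching).** *Let $f_0,f_1$ be densities on $[\delta,1]$ and let $\lambda\ge1$. Suppose that $f_1-f_0^\lambda$ is a finite sum $\sum_j\varphi_j$ with $\sum_j\|\varphi_j\|_1\le2$. Suppose that each $\varphi_j$ is supported within distance $\rho$ of a point of $[\delta,1]$ and is orthogonal to all polynomials of degree less than $L$. Then $\mathrm{TV}(\mathbb P_{f_0},\mathbb P_{f_1})\le3n^{-2}$.*

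On a window of length $\rho$, polynomials of degree $L$ resolve the scale $\rho/L\asymp r_1$ in the interior and the scale $\rho/L^2\asymp r_3$ at the ends. This explains the two powers of $\log n$. The next example works at the second scale.

**Proposition 2 (Hidden Dilation).** *There are $f_0,f_1\in\mathcal P_+$, with $f_0$ affine, such that $\mathrm{TV}(\mathbb P_{f_0},\mathbb P_{f_1})\le3n^{-2}$ and*
$$\mu(f_1)-\mu(f_0)\asymp S(f_1)-S(f_0)\asymp r_3^{\eta+1}.$$

**Matching upper bounds.** The estimators of Section 2 show that these constructions cannot be improved.

**Theorem 2 (Minimax Upper Bounds).** *Fix $k$. For all sufficiently large $n$ and all $p\ge\log(n)/n$,*
$$R_n(\mu,\mathcal P)\lesssim n^{-1/2}+r_3^{\eta+1},$$
$$R_n(S,\mathcal P)\lesssim n^{-1/2}+r_1^\eta\qquad(\eta\ne1),$$
$$R_n(S,\mathcal P_+)\lesssim n^{-1/2}+r_1^{2\eta}+r_3^{\eta+1}\qquad(\eta\ne\tfrac12).$$
*In the two excluded cases, the risk is $O\big(n^{-1/2}+(d\log(e/p))^{-1/2}\big)$.*

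The proof is in Appendix B. The last bound matches Theorem 1 when $p\asymp1$ or $p\le n^{-c}$, and it is always within a factor $O(\sqrt{\log n})$ of it.

We note two consequences. First, a complete round robin can be polynomially worse than observing the skills. On $\mathcal P_+$ it gives the rate $n^{-1/2}$ for $S$ exactly when $\eta\ge1/2$, whereas $\eta>1/4$ suffices with direct samples. Second, for $\eta>1$, the rate $n^{-1/2}$ for $S$ is attainable if and only if
$$d\gtrsim \frac{n^{1/\eta}}{\log n}\ \text{ on }\mathcal P,\qquad d\gtrsim\frac{n^{1/(\eta+1)}}{\log^3n}\ \text{ on }\mathcal P_+ .$$

Theorem 2 follows from two intermediate results, in which $k$ is fixed.

**Proposition 3 (Calibration).** *Over $\mathcal P$, each of the following is $O_P(\Delta_n)$:*
$$|\hat w(\delta)-w(\delta)|,\quad|\hat w(1)-w(1)|,\quad\sup_{I_0}|\hat v-v|,\quad|\hat\mu-\mu(f)|,\quad\Big|\int\log\hat w'\,d\hat\nu-\int f\log w'\Big|.$$

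**Proposition 4 (Score Error Decomposition).** *Condition on the panel's skills and on group 1, and suppose that the first three quantities in Proposition 3 are at most $\Delta$. Then, with $C$ independent of $c_5$,*
$$\mathbb E\Big|\int_J\hat g\log|\hat g|-S(g)\Big|\le C(h^\kappa+\Delta_n)+e^{C\ell}\Big(\frac1{nh}+\frac{h^{\eta'/3}}{\sqrt n}\Big).$$

All four propositions are proved in Appendix A.

## 4 Conclusion

The accuracy of the skill score is set by sampling error, interior resolution, and the accuracy with which the unit of skill can be learnt. We have determined each of the three, including its logarithmic factors. We have not closed the gap at $\kappa=1$ when $p\to0$ more slowly than every power of $n$, nor proved matching upper bounds for growing $k$. We also make no claim about the running time of Step 2.

## A Proofs of propositions

### A.1 Proof of Proposition 1

Outcomes depend only on ratios of skills, so $\mathbb P_{f_0}=\mathbb P_{f_0^\lambda}$. By Lemma 5, no player is scheduled for more than $M$ games, except with probability at most $n2^{-6np}\le n^{-3}$.

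Give player $i$ a supply of $M$ independent exponential clocks of rate $\alpha_i$. Decide each game by taking an unused clock from each participant and letting the smaller one win. This reproduces the BTL law. It therefore suffices to compare the laws of the clock vectors, which are i.i.d. across players.

Given skill $\alpha$, the clock vector has density $\pi_\alpha(t)=\alpha^Me^{-\alpha(t_1+\dots+t_M)}$. The map $\alpha\mapsto\pi_\alpha\in L^1(\mathbb R_+^M)$ is holomorphic on $\operatorname{Re}\alpha>0$, with norm $(|\alpha|/\operatorname{Re}\alpha)^M$. Take $c_0\le\delta/(2e^2)$. If $x\ge\delta$ and $|\alpha-x|=e^2\rho$, then
$$\|\pi_\alpha\|_1\le\exp\Big(\frac{M(\operatorname{Im}\alpha)^2}{2(\operatorname{Re}\alpha)^2}\Big)\le\exp(2e^4M\rho^2/\delta^2)\le e^L .$$
By Cauchy's estimate, for $|\alpha-x|\le\rho$, the Taylor polynomial of degree $L-1$ at $x$ approximates $\pi_\alpha$ in $L^1$ to within $\sum_{r\ge L}e^{L-2r}\le2e^{-L}$.

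Orthogonality now gives $\|\int\pi_\alpha\varphi_j(\alpha)\,d\alpha\|_1\le2e^{-L}\|\varphi_j\|_1$. The two laws of one clock vector are thus within $2n^{-3}$ in total variation. Summing over players and adding the exceptional probability completes the proof. ∎

### A.2 Proof of Proposition 2

We first replace a thin sliver of mass near the end of an interval by a smooth function inside it.

**Lemma 1 (Endpoint Replacement).** *Let $t\le L^{-2}$, and let $\chi$ be supported in $[1-t,1+t]$ with $|\chi|\le C$. There is a polynomial $\varphi$, divisible by $x^{s+1}$, such that $\int_0^1\varphi q=\int\chi q$ for every polynomial $q$ of degree less than $L$, and*
$$\|\varphi\|_{L^2[0,1]}\lesssim tL,\qquad\max_{[0,1]}|\varphi^{(j)}|\lesssim tL^{2j+2}\quad(0\le j\le s+1).$$

*Proof.* On polynomials of degree less than $L$, represent the functional $q\mapsto\int\chi q$ by a polynomial $P$ in the inner product $\int_0^1x^{s+1}Pq$. Put $\varphi=x^{s+1}P$ and $H^2=\int_0^1x^{s+1}P^2$. By Lemma 4,
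$$H^2=\int\chi P\lesssim t\max_{[1/2,1]}|P|\lesssim tL\|P\|_{L^2[1/2,1]}\lesssim tLH .$$
Hence $\|\varphi\|_2\le H\lesssim tL$. The Nikolskii and Markov inequalities give the remaining bounds. ∎

*Proof of Proposition 2.* Let
$$A(x)=\frac1{1-\delta}+\vartheta\Big(x-\frac{1+\delta}2\Big),\qquad f_0=A\mathbf 1_{[\delta,1]}, \tag{3}$$
where the constant $\vartheta>0$ is so small that $\operatorname{Re}A\ge1$ on the complex disc $|x|\le2$. Put $\varrho=\rho/L^2\asymp r_3$, $\varepsilon=c\varrho^{\eta+1}$, and $\lambda=1+\varepsilon$. Note that $\varrho\to0$. We have
$$f_0^\lambda=A^\lambda\mathbf 1_{[\delta,1]}+\chi_++\chi_-,\qquad\chi_+=A^\lambda\mathbf 1_{[1,\lambda]},\quad\chi_-=-A^\lambda\mathbf 1_{[\delta,\lambda\delta]}.$$

Map $[0,1]$ affinely onto $[1-\rho,1]$ and onto $[\delta,\delta+\rho]$, sending $1$ to $1$ and to $\delta$, respectively. Lemma 1 with $t=\varepsilon/\rho$ gives functions $\varphi_\pm$ on these intervals with the same moments of order less than $L$ as $\chi_\pm$. Extended by zero, they have Lipschitz $s$th derivatives on $[\delta,1]$, and
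$$\|\varphi_\pm^{(j)}\|_\infty\lesssim\varepsilon\varrho^{-j-1}\ \ (j\le s+1),\qquad\|\varphi_\pm\|_2^2\lesssim\varepsilon^2/\varrho,\qquad\|\varphi_\pm\|_1\lesssim L\varepsilon .$$
Define
$$f_1=A^\lambda\mathbf 1_{[\delta,1]}+\varphi_++\varphi_- .$$
This function integrates to one, and $\|f_1-f_0\|_\infty\lesssim\varrho^\eta\to0$. Interpolating between $j=s$ and $j=s+1$ bounds the Hölder seminorms of $\varphi_\pm$ by $C\varepsilon\varrho^{-\eta-1}=Cc$. So $f_1\in\mathcal P_+$ for small $c$. Proposition 1 applies to the two pieces $\varphi_\pm-\chi_\pm$ of $f_1-f_0^\lambda$.

Since first moments match, $\mu(f_1)=\lambda\mu(f_0)$, which gives the claim for $\mu$. For the score, write
$$S(f_1)-S(f_0)=\int f_1\log\frac{f_1}{f_0}+\int(f_1-f_0^\lambda)\log A+\int(f_0^\lambda-f_0)\log A .$$
The first term lies between $0$ and $\|f_1-f_0\|_2^2\lesssim\varepsilon^2/\varrho=o(\varepsilon)$. For the second, $\log A$ is bounded and holomorphic on the discs of radius $e^2\rho$ about $\delta$ and $1$. Taylor expansion and moment matching bound this term by $Ce^{-2L}L\varepsilon=o(\varepsilon)$. The third term equals
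$$\int_\delta^1A(x)\log\frac{A(\lambda x)}{A(x)}\,dx=\varepsilon\vartheta\,\frac{1-\delta^2}2+O(\varepsilon^2).\qquad∎$$

### A.3 Win counts and the proof of Proposition 3

Expectations in this subsection are conditional on the panel's skills $y_1,\dots,y_m$. For a player with $U=u$ and $W$ wins, put $Y(z)=e^{-zu}(1+z/D)^W$.

**Lemma 2 (Generating Function).** *For all $z\in\mathbb C$, we have $\mathbb E[|Y(z)|^2\mid u]\le e^{|z|^2/D}$. For $|z|\le m/2$,*
$$\mathbb E[Y(z)\mid u]=\exp\Big(-\frac{v(u)z^2}{2m}+O\Big(\frac{|z|^3}{m^2}\Big)\Big).$$

*Proof.* The count $W$ is a sum of independent Bernoulli$(p\psi_j)$ variables, where $\psi_j=\alpha/(\alpha+y_j)$. The $\psi_j$ have average $u$ and mean square $v(u)$. Thus
$$\mathbb E[(1+z/D)^W\mid u]=\prod_j(1+z\psi_j/m),$$
and expanding the logarithms gives the second claim. For the first, write $|1+z/D|^2=1+z'/D$ with $z'=2\operatorname{Re}z+|z|^2/D$. The factors $1+z'\psi_j/m$ are nonnegative, so their product is at most $e^{z'u}$. ∎

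Since $g$ is bounded and supported to the left of $a$, Lemma 2 gives the following bound on standard deviation plus bias. For $\operatorname{Re}z\ge0$ and $|z|\le\sqrt m$,
$$\mathbb E\big|e^{-za}(\hat{\mathcal L}-\mathcal L)(z)\big|\lesssim\frac{e^{|z|^2/(2D)}}{\sqrt{n(1+\operatorname{Re}z)}}+\frac{|z|^2}{n(1+\operatorname{Re}z)}. \tag{4}$$

**Lemma 3 (Endpoint Estimation).** *For suitable $c_1,c_2,c_3,N$, we have $0\le\hat a-a\lesssim\xi^{\eta+1}$ with probability tending to one.*

*Proof.* At $x=\cos t$, the fraction in $\Phi$ equals $\sin^2(\ell_0t/2)/(\ell_0\sin(t/2))^2$. So $\Phi(1)=1$ and $|\Phi|\le1$ on $[-1,1]$. The fraction is also at most $2/(\ell_0^2(1-x))$. Together with Markov's inequality, this gives, uniformly in $\ell_0$,
$$Q(0)=1,\qquad|Q'(t)|\le C,\qquad0\le Q(t)\le C\langle t\rangle^{-s-3}\quad(t\ge0).$$
For $t>\ell_0^2$, the last bound uses the factor $x$ in $\Phi$. By the choice of the $\beta_i$, we have $Q_1(0)=1$ and $\int_0^\infty t^jQ_1(t)\,dt=0$ for $0\le j\le s$.

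Let $P$ be the Taylor polynomial of degree $s$ of $g$ at $a$, taken from the left. Then $|g(u)-P(u)|\lesssim(a-u)^\eta$ for every $u\le a$. This includes points to the left of $I$, because $|I|\ge c$. For $x=a+\xi t$ with $t\ge0$, the vanishing moments yield
$$A_1(x)=-\xi\int_0^tQ_1(y)P(x-\xi y)\,dy+O(\xi^{\eta+1}). \tag{5}$$
Also, with $c_2$ and $C$ independent of $N$,
$$A_0(a)\ge2c_2\xi/N,\qquad A_0(x)\le C(\xi/N)\langle Nt\rangle^{-2}. \tag{6}$$

Suppose that
$$|\hat A_i(x)-A_i(x)|\le\xi^{\eta+1}\quad\text{for all }x\ge a\text{ and }i=0,1. \tag{7}$$
For large $c_3$, the point $a$ satisfies (2), so $\hat a=a+\xi t$ with $t\ge0$. The first condition in (2), together with (6), forces $t\le C/N$. Choose $N$ so large that $Q_1\ge1/2$ on $[0,C/N]$. Since $P\ge c$ near $a$, the second condition in (2), together with (5), gives $\xi t\lesssim\xi^{\eta+1}$.

It remains to prove that (7) holds with high probability. By Lemma 4, the coefficients of $\Phi$ are at most $e^{C\ell_0}$. The frequencies satisfy $1/(\xi\ell_0^2)\le z_j\le C/(\xi\ell_0)\le\sqrt m$ and $z_j^2/D\le C\ell_0$. Since $e^{-z_jx}\le e^{-z_ja}$ for $x\ge a$, (4) gives
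$$\frac{\mathbb E\sup_{x\ge a}|\hat A_i-A_i|}{\xi^{\eta+1}}\le\frac{e^{C\ell_0}}{\xi^{\eta+1}}\Big(\sqrt{\frac\xi n}+\frac1{n\xi}\Big)\le e^{C\ell_0}\big(n^{-1/(4\eta+4)}+n^{-\eta/(2\eta+2)}\big).$$
Here $C$ does not depend on $c_1$, so the right side tends to zero for small $c_1$. ∎

*Proof of Proposition 3.* By Lemma 5 and integration by parts, simultaneously for all $C^1$ functions $\varphi$,
$$\Big|\int\varphi\,d\nu-\int\varphi f\Big|\le\|\varphi'\|_\infty\,O_P(n^{-1/2}). \tag{8}$$
Lemma 3, (4), and (8) give $\Psi(\hat\nu)\le\Psi(\nu)=O_P(\Delta_n)$.

Let $\gamma$ be the image of $\nu$ under $w$, and let $\hat\gamma$ be the image of $\hat\nu$ under $\hat w$. Consider functions $\varphi$ on $I_0$ whose derivatives of orders $0,\dots,N_1$ are bounded by a constant, where $N_1=\lceil4\eta\rceil+5$. Multiply $\varphi$ by a fixed smooth cutoff that is supported in $I_0$ and equals one on $[\delta/(1+\delta),1/(1+\delta)]$. The Fourier coefficients of the product on $[0,1]$ are $O(|j|^{-N_1})$. Hence, uniformly in such $\varphi$,
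$$\Big|\int\varphi\,d(\hat\gamma-\gamma)\Big|\lesssim\Psi(\hat\nu)+\Psi(\nu)+D^{-(N_1-1)/2}=O_P(\Delta_n). \tag{9}$$
The last step uses $r_3\ge d^{-2}$.

On $I_0$, let $\theta=\log w^{-1}$ and $\hat\theta=\log\hat w^{-1}$, and write $\sigma(t)=1/(1+e^{-t})$. By definition,
$$u=\int\sigma(\theta(u)-\theta(u'))\,\gamma(du'),\qquad v(u)=\int\sigma(\theta(u)-\theta(u'))^2\,\gamma(du'), \tag{10}$$
and the same identities hold with hats. Subtract the two versions of the first identity and apply (9). With $E=\hat\theta-\theta$, the mean value theorem gives
$$\sup_{u\in I_0}\Big|\int\Gamma(u,u')\big(E(u)-E(u')\big)\,\gamma(du')\Big|=O_P(\Delta_n),$$
where $\Gamma\ge c$ because $\theta$ and $\hat\theta$ are bounded.

At a maximizer of $E$ the integrand is nonnegative, so $\max E-\int E\,d\gamma=O_P(\Delta_n)$. A minimizer gives the same bound for $\int E\,d\gamma-\min E$. Moreover, $\theta(a)=0=\hat\theta(\hat w(1))$, so
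$$|E(a)|\lesssim|a-\hat w(1)|\le|a-\hat a|+\Psi(\hat\nu)=O_P(\Delta_n).$$
Therefore $\sup_{I_0}|E|=O_P(\Delta_n)$, which proves the first two claims. The third follows from (9) and (10).

Finally, at $u=w(\alpha)$ we have $\alpha=e^{\theta(u)}$ and $\log w'(\alpha)=\log(u-v(u))-\theta(u)$, where $u-v(u)\ge c$. The same holds with hats. The last two claims now follow from the bounds on $E$ and $\hat v-v$, together with (8) and (9). ∎

### A.4 Proof of Proposition 4

By hypothesis, $I\subset J\subset I_0$ and $|J\setminus I|\le4\Delta$. Put $\tau=h^\eta$. Since $1\le\ell\le\log n$, the choice of $h$ gives
$$\frac1{mh^2}\le\frac1{Dh^2}\le\ell,\qquad\tau\ge n^{-1/2},\qquad\Delta\lesssim\min\{\tau,h\sqrt\ell\}. \tag{11}$$
We write $\zeta=e^{C\ell}/(nh)$, allowing $C$ to increase from line to line. Unmarked integrals are over $J$.

Extend $g$ from $I$ to a function $\tilde g$ on $J$ by its Taylor polynomials of degree $s$ at the two endpoints. The Hölder norm stays bounded. We have $\tilde g\ge0$ if $\eta\le1$, and $\tilde g\ge-C\Delta$ otherwise. So, for a large constant $C_0$,
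$$G:=\tilde g+C_0\tau\ge\tau,\qquad|\tilde g|\lesssim G .$$
On $\mathcal P_+$ we also have $G\ge c$. In both classes, $\int\tau^2/G\lesssim h^\kappa$.

Let $\chi=1+\log G$ and $\phi(y)=y\log|y|$. For all real $r$, we have $|r\log|r|-r+1|\le C(r-1)^2$. Apply this with $r=\hat g/G$ and with $r=\tilde g/G$. Since $\int\phi(\tilde g)=S(g)+O(\Delta)$, we obtain
$$\Big|\int\phi(\hat g)-S(g)\Big|\lesssim\Big|\int\chi(\hat g-\tilde g)\Big|+\int\frac{(\hat g-\tilde g)^2}G+h^\kappa+\Delta. \tag{12}$$

Next we record bounds on the kernels. Write $t_j(x)=(x-x_j)/h$ and $\Lambda(t)=h^{-1}\langle t/h\rangle^{-4}$. Integration by parts in the Fourier integral gives $|\Omega^{(r)}(t)|\le C_A2^r\langle t\rangle^{-A}$ for all $r\ge0$ and every fixed $A$. Hence
$$|\omega_j^{(r)}|\le C_A(2/h)^r\langle t_j\rangle^{-A}\quad\text{on }J.$$
Since $\omega_j\ge c$ on its own cell, equivalence of norms on polynomials of degree at most $s$ gives $|P_{ji}^{(r)}|\lesssim h^{-1/2-r}\langle t_j\rangle^s$. By Leibniz's rule, for $x,u\in J$,
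$$|\partial_u^rK_j(x,u)|\le(3/h)^r\Lambda_j(x,u),\qquad\sum_j\langle t_j(u)\rangle\Lambda_j(x,u)\lesssim\Lambda(x-u), \tag{13}$$
where $\Lambda_j(x,u)=Ch^{-1}\langle t_j(x)\rangle^{-7}\langle t_j(u)\rangle^{-7}$. Define
$$K\tilde g(x)=\int K(x,u)\tilde g(u)\,du,\qquad\bar G(x)=\int\Lambda(x-u)G(u)\,du,$$
$$V(u)=\int\Lambda(x-u)|\chi(x)-\chi(u)|\,dx .$$
We bound (12) through four claims.

**Claim 1 (Smoothing Bias).** *We have $|K\tilde g-\tilde g|\lesssim\tau$ on $J$, and $|\int\chi(K\tilde g-\tilde g)|\lesssim h^\kappa$.*

*Proof.* We have $K\tilde g=\sum_j\omega_j\Pi_j\tilde g$, where $\Pi_j$ is the orthogonal projection onto polynomials of degree at most $s$ in $L^2(J,\omega_j\,dx)$. Taylor expansion at $x_j$ gives $|\tilde g-\Pi_j\tilde g|\lesssim\tau\langle t_j\rangle^\eta$, which proves the first bound. For any polynomials $p_j$ of degree at most $s$, orthogonality gives
$$\int\chi(\tilde g-K\tilde g)=\sum_j\int\omega_j(\chi-p_j)(\tilde g-\Pi_j\tilde g).$$
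There are $O(1/h)$ terms. On $\mathcal P_+$, the function $\chi$ has bounded Hölder norm. Taking $p_j$ to be its Taylor polynomial makes each term $O(h\tau^2)$.

On $\mathcal P$, let $P$ be the Taylor polynomial of $G$ at $x_j$, and write $t=t_j(x)$. Both $G$ and $|P+\mathbf i\tau|$ are at least $\tau$, and they differ by $O(\tau\langle t\rangle^\eta)$. Their logarithms therefore differ by at most $C+\eta\log\langle t\rangle$. Factor $P+\mathbf i\tau$ as a polynomial in $t$, with at most $s$ roots $z_l$. For a suitable constant $p_j$,
$$|\chi-p_j|\le C+\eta\log\langle t\rangle+\sum_l\Big|\log\frac{|t-z_l|}{\langle z_l\rangle}\Big| .$$
For every $z\in\mathbb C$,
$$\frac{\min\{1,|t-\operatorname{Re}z|\}}{2\langle t\rangle}\le\frac{|t-z|}{\langle z\rangle}\le\langle t\rangle .$$
Thus $|\chi-p_j|$ has bounded integral against $\langle t\rangle^{-2}dt$, wherever the roots lie. Each term is then $O(h\tau)$. ∎

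**Claim 2 (Low Density Regions).** *We have*
$$\int\frac{\bar G}G\lesssim1+\frac{h^2}\tau,\qquad\int GV^2\lesssim h^{2\eta'/3},\qquad\sup_{u\in J}\,G(u)\int\Lambda(x-u)|\chi(x)|\,dx\lesssim1 .$$

*Proof.* If $\eta\le1$, then $\bar G\lesssim G+\tau\lesssim G$. If $\eta>1$, expand $G$ to first order at $x$. Since $\Lambda$ is even, the linear term cancels except for a boundary contribution, and
$$\bar G(x)\lesssim G(x)+h^{\min\{\eta,2\}}+h\langle\operatorname{dist}(x,\partial J)/h\rangle^{-2}.$$
Dividing by $G\ge\tau$ and integrating proves the first bound.

Next, $|\chi|\lesssim\log(1/h)$, so $V\lesssim\log(1/h)$. Treating the cases $G(x)\ge G(u)/2$ and $G(x)<G(u)/2$ separately shows that
$$G(u)|\chi(x)-\chi(u)|\lesssim|G(x)-G(u)|\log(1/h).$$
Hence $GV\lesssim h^{\eta'}\log(1/h)$. This gives the second bound. Since $G|\chi|\lesssim1$, it also gives the third. ∎

**Claim 3 (Pointwise Mean and Variance).** *We have $\operatorname{Var}\hat g\le\zeta\bar G$ and $\mathbb E\hat g=K\tilde g+e_1+e_2$, where*
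$$|e_1|\le\zeta\bar G,\qquad e_2(x)=-\int_{J\setminus I}K(x,u)\tilde g(u)\,du .$$

*Proof.* On entire functions of exponential type, the map $F\mapsto F(\partial)$ is multiplicative, and $e^{u\partial}$ is translation by $u$. If $|q^{(r)}(u)|\le H(3/h)^r$ for all $r$, Cauchy's formula gives
$$|F(\partial)q(u)|\le2H\operatorname*{avg}_{|z|=6/h}|F(z)|. \tag{14}$$
Put $E_j(z)=e^{\hat v(x_j)z^2/(2m)}$. For a player with $U=u$,
$$X(x)=\sum_j\big[Y(\partial)E_j(\partial)K_j(x,\cdot)\big](u).$$
We have $|\hat v(x_j)-v(u)|\lesssim\Delta+|u-x_j|$ and $6/h\le m/2$. On $|z|=6/h$, Lemma 2 and (11) therefore give
$$\mathbb E[|YE_j|^2\mid u]\le e^{C\ell},$$
$$\big|\mathbb E[YE_j\mid u]-1\big|\le e^{C\ell}\Big(\frac{\Delta+|u-x_j|}{nh^2}+\frac1{n^2h^3}\Big)\le\zeta\langle t_j(u)\rangle .$$
By (13), (14), and Minkowski's inequality,
$$\mathbb E[X(x)^2\mid u]\le e^{C\ell}\Lambda(x-u)^2,\qquad\big|\mathbb E[X(x)\mid u]-K(x,u)\big|\le\zeta\Lambda(x-u).$$
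Integrate against $g\le G$ over $I$, and use $\Lambda\le1/h$ and the independence of the $m$ players. ∎

**Claim 4 (Variance of the Linear Term).** *The standard deviation of $\int\chi\hat g$ is at most $Cn^{-1/2}+e^{C\ell}h^{\eta'/3}n^{-1/2}+\zeta$.*

*Proof.* Fix $U=u$, and define the entire functions
$$q_j=\int\chi(x)K_j(x,\cdot)\,dx,\qquad q=\int(\chi(x)-\chi(u))K(x,\cdot)\,dx .$$
Since $\int K(x,\cdot)\,dx=\sum_j\omega_j\equiv1$ and $Y(0)=1$,
$$\int\chi X=\chi(u)+[Y(\partial)q](u)+\sum_j\big[Y(\partial)(E_j(\partial)-1)q_j\big](u).$$
By (13), inequality (14) applies to $q$ with $H\lesssim V(u)$. It applies to the $q_j$ with constants whose sum is $O(|\chi(u)|+V(u))$. On $|z|=6/h$, we have $|E_j-1|\le e^{C\ell}/(nh^2)$. Using Lemma 2 and (11), we get
$$\mathbb E\Big[\Big(\int\chi X\Big)^2\,\Big|\,u\Big]\le C\chi(u)^2+e^{C\ell}V(u)^2+\frac{e^{C\ell}\chi(u)^2}{n^2h^4}.$$
Integrate against $g\le G$, using $G\chi^2\lesssim1$ and Claim 2. Then divide by $m$ and take square roots. The last term is at most $\zeta$ because $n^{-3/2}h^{-2}\le\sqrt\ell/(nh)$. ∎

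We now return to (12). The third bound of Claim 2 and Fubini's theorem give $\int|\chi e_1|\le\zeta$ and $\int|\chi e_2|\lesssim\Delta$. With Claims 1, 3, and 4, this yields
$$\mathbb E\Big|\int\chi(\hat g-\tilde g)\Big|\lesssim h^\kappa+\Delta_n+\zeta+e^{C\ell}h^{\eta'/3}n^{-1/2}.$$

For the quadratic term, we first check that $|e_2|\lesssim G$. If $\eta\le1$, then $|e_2|\lesssim\bar G\lesssim G$. If $\eta>1$, the inequalities $G(u)\le G(x)+C|x-u|$ and $|t|\Lambda(t)\le1$ give $|e_2|\lesssim G+\Delta\lesssim G$. Hence
$$\int e_2^2/G\lesssim\int|e_2|\lesssim\Delta.$$
Since $\bar G\lesssim1$ and $nh\ge1$, we also have $e_1^2\le\zeta\bar G$ after enlarging the constant in $\zeta$. Claims 1 to 3 now give
$$\mathbb E\int\frac{(\hat g-\tilde g)^2}G\lesssim h^\kappa+\Delta+\zeta\Big(1+\frac{h^2}\tau\Big).$$
Finally, $\zeta h^2/\tau\le e^{C\ell}hn^{-1/2}$ by (11). Substituting these bounds in (12) proves the proposition. ∎

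## B Upper bounds for score estimation

*Proof of Theorem 2.* Proposition 3 gives the bound for $\mu$. Choose $c_4$ so that all five quantities in that proposition are at most $\Delta$ with probability at least $7/8$. By (1), Proposition 4, and Markov's inequality, with probability at least $3/4$,
$$|\hat S-S(f)|\lesssim\Delta_n+h^\kappa\Big(1+\frac{e^{C\ell}h^{\eta'/3-\kappa}}{\sqrt n}+\frac{e^{C\ell}}{nh^{1+\kappa}}\Big).$$
We show that the bracket is bounded when $c_5$ is small. Note that $e^{C\ell}\lesssim n^{Cc_5}$. Since $h\ge n^{-1/(2\kappa)}$, the second term is at most $e^{C\ell}n^{-\eta'/(6\kappa)}$, which is bounded. For the third term there are three cases.

- If $\kappa>1$, then $h\ge n^{-1/(2\kappa)}$ bounds it by $e^{C\ell}n^{-(\kappa-1)/(2\kappa)}$.
- If $\kappa<1$, then $h\ge(n\log n)^{-1/2}$ bounds it by $e^{C\ell}n^{-(1-\kappa)/2}\log n$.
- If $\kappa=1$, then $h\ge(D\ell)^{-1/2}$ bounds it by $e^{C\ell}\ell p$, where $\ell=\max\{1,c_5\log(1/p)\}$.

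Each is $O(1)$ for small $c_5$. Therefore
$$|\hat S-S(f)|\lesssim n^{-1/2}+r_3^{\eta+1}+(d\ell)^{-\kappa/2}.$$
When $\kappa=\eta$ or $\kappa=1$, the last term dominates $r_3^{\eta+1}$. This gives all the stated bounds. ∎

## C Minimax lower bounds via local moment matching

*Proof of Theorem 1.* If $f_0,f_1\in\mathcal Q$ and $\mathrm{TV}(\mathbb P_{f_0},\mathbb P_{f_1})<1/2$, then
$$R_n(F,\mathcal Q)\ge\tfrac12|F(f_1)-F(f_0)| .$$
Indeed, a more accurate estimator would give a test with both error probabilities at most $1/4$. So it suffices to exhibit one pair for each term. Proposition 2 supplies the term $r_3^{\eta+1}$.

*The term $n^{-1/2}$.* Take the densities (3) with slopes $\vartheta$ and $\vartheta+c/\sqrt n$. Their $\chi^2$-divergence is $O(c^2/n)$. For small $c$, even the laws of the two skill vectors are within $1/4$ in total variation. With $\bar x=(1+\delta)/2$, the derivatives of $\mu$ and $S$ with respect to the slope are
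$$\int_\delta^1(x-\bar x)^2\,dx\qquad\text{and}\qquad\int_\delta^1(x-\bar x)\log A(x)\,dx.$$
Both are positive, so both functionals differ by an amount of order $n^{-1/2}$.

*The terms $r_1^\eta$ and $r_1^{2\eta}$.* Define coefficients $a_j$ by
$$\sum_{j=0}^{3L-1}a_jz^j=\Big(\frac{1+z}2\Big)^L(1+z+\dots+z^{2L-1}).$$
Then $0\le a_j\le1$, and $a_j=1$ for $L\le j<2L$. This polynomial vanishes to order at least $L$ at $z=-1$. Hence $\sum_j(-1)^ja_jq(j)=0$ for every polynomial $q$ of degree less than $L$.

Fix a nonzero smooth function $\psi$ supported in $(0,1)$, with $0\le\psi\le1$. In this proof, let $h=\rho/(3L)\asymp r_1$, and put
$$\varphi(x)=\sum_{j=0}^{3L-1}(-1)^ja_j\,\psi(x/h-j).$$
This function is supported in $[0,\rho]$, is orthogonal to all polynomials of degree less than $L$, and has $\int\varphi^2\asymp\rho$.

Let $I_*=[\delta,(\delta+1-\epsilon)/2]$, and take $c_0\le|I_*|$. Let $\Xi$ be a sum of $\lfloor|I_*|/\rho\rfloor$ translates of $\varphi$ with disjoint supports in $I_*$. Then $|\Xi|\le1$, $\int\Xi=0$, and $\int\Xi^2\ge c$. The Hölder seminorm of $\Xi$ is $O(h^{-\eta})$.

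Put $\tau=ch^\eta$ with $c$ small. Suppose that $f_0$ equals a constant $t\ge\tau$ on $I_*$, and let $f_1=f_0+\tau\Xi$. Proposition 1 applies with $\lambda=1$. Since $(y\log y)''\ge1/(2t)$ on $(0,2t]$ and $\int\Xi=0$,
$$S(f_1)-S(f_0)\ge\frac{\tau^2}{4t}\int\Xi^2\gtrsim\frac{\tau^2}t .$$

For $\mathcal P_+$, take $f_0$ uniform. Both densities belong to the class, and the gap is at least of order $r_1^{2\eta}$.

For $\mathcal P$, fix a smooth density $f_*$ on $[\delta,1]$ that vanishes on $I_*$ and is at least $1$ on $[1-\epsilon,1]$. Take
$$f_0=(1-(1-\delta)\tau)f_*+\tau\quad\text{on }[\delta,1].$$
Both densities belong to $\mathcal P$, because $L_1$ and $B$ are large, $b<1$, and $\tau\to0$. Now $t=\tau$, so the gap is at least of order $r_1^\eta$. ∎

## D Polynomial and concentration inequalities

**Lemma 4 (Polynomial Inequalities; see [15, Chapter 4]).** *Let $P$ have degree at most $r$, and take norms on $[-1,1]$. Then:*

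1. *(Markov) $\|P'\|_\infty\le r^2\|P\|_\infty$.*
2. *(Nikolskii) $\|P\|_\infty\le C(r+1)\|P\|_2$.*
3. *(Bernstein) $|P(z)|\le|z+\sqrt{z^2-1}|^r\|P\|_\infty$ for $z\in\mathbb C$, where the branch is chosen so that $|z+\sqrt{z^2-1}|\ge1$.*

*In particular, $|P(1+t)|\le e^{r\sqrt{2t}}\|P\|_\infty$ for $t\ge0$, and every coefficient of $P$ has modulus at most $(1+\sqrt2)^r\|P\|_\infty$.*

**Lemma 5 (Chernoff and Dvoretzky-Kiefer-Wolfowitz Inequalities).** *If $X$ is binomial and $t\ge6\mathbb EX$, then $\mathbb P(X\ge t)\le2^{-t}$. If $F_m$ is the empirical distribution function of $m$ independent samples from $F$, then $\mathbb P(\|F_m-F\|_\infty>t)\le2e^{-2mt^2}$.*
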